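\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\intC}{\operatorname{int}\mathcal C}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Unavoidable Concentration in Martingale Transport with Call Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous real martingale can be fitted to finitely many call prices of one maturity by minimizing a convex cost of its variance rate. For the martingale Benamou--Brenier cost, Kolesnikov, Novikova and Sokolov showed that the optimal terminal law can have atoms only at the strikes. We study how much regularity another cost can give. Suppose that the prices lie in the interior of the admissible set and that one of them is below its Brownian value. Then, for every convex cost that is finite on $(0,\infty)$ and vanishes exactly at $1$, no optimal terminal law has a bounded density. For the costs $a-1+(a^{-q}-1)/q$ with $q>0$, the $\eps$-neighbourhood of some strike has mass at least $\eps^{\beta+o(1)}$, where $\beta=q^2/(2q+1)$ for $q\le1$ and $\beta=(2q-1)/(2q+1)$ for $q\ge1$. For the specific relative entropy ($q=0$), the bound is of order $|\log\eps|^{-1/2}$. Both bounds are attained when there is one strike. For $q>-1/2$ and all interior prices we also find every atom. For $q>0$, atoms can lie away from the strikes.
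\end{abstract}

\section{Introduction}

The idea of selecting a model by penalizing its volatility under finitely many price constraints goes back to Avellaneda, Friedman, Holmes and Samperi~\cite{AFHS}. It later became part of semimartingale optimal transport; see~\cite{TT,GLW}. For one asset, one maturity and a Brownian reference model, the problem is as follows. Given an initial law $\mu$, strikes $K_1<\dots<K_N$ and prices $c\in\R^N$, find
\begin{equation}\label{eq:problem}
V_F(c):=\inf\left\{\frac12\,\E\int_0^1F(a_t)\,dt:\ M_0\sim\mu,\ \ \E(M_1-K_i)_+=c_i,\ i=1,\dots,N\right\}.
\end{equation}
Here $M$ is a continuous martingale with $d\langle M\rangle_t=a_t\,dt$, and $F\ge0$ is a convex function vanishing exactly at $1$. We denote by $c^0$ the prices in the Brownian model $a\equiv1$, and by $\nu$ the law of $M_1$ for an optimizer. In this introduction, $c$ is always an interior point of the set of admissible prices.

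The cost $F(a)=(\sqrt a-1)^2$ is that of the martingale Benamou--Brenier problem~\cite{BBHK,HT}. Kolesnikov, Novikova and Sokolov~\cite{KNS} solved the static form of \eqref{eq:problem} for this cost. They proved a finite-dimensional duality formula and identified the optimizer as a Bass martingale. They also showed that its transition kernels are piecewise shifts of the Gaussian law, with atoms possible only at the strikes \cite[Corollary~3.7]{KNS}.

An atom at a strike makes digital option prices jump there, even if the quotes come from a smooth law. One would therefore like to know whether these atoms really occur, and whether a better cost removes the singularity. We show in Theorem~\ref{thm:general} that, as soon as $c_j<c_j^0$ for some $j$, every cost with $F(0)<\infty$ forces an atom at a strike. Under the same condition on $c$, every cost that is finite on $(0,\infty)$ forces
\[
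\limsup_{\eps\downarrow0}\frac{\nu([K_i-\eps,K_i+\eps])}{\eps}=\infty\qquad\text{for some }i.
\]

Our main result measures this concentration for the family
\begin{equation}\label{eq:family}
F_q(a):=a-1+\frac{a^{-q}-1}{q},\qquad F_0(a):=a-1-\log a,\qquad q\ge-\tfrac12 .
\end{equation}
The endpoint $q=-1/2$ is the cost of~\cite{KNS}, and $q=0$ gives the specific relative entropy functional of~\cite{Gantert}. Larger values of $q$ penalize small volatility more strongly. If $c_j<c_j^0$ for some $j$, then at some strike $K$, as $\eps\downarrow0$,
\begin{equation}\label{eq:intro}
\nu([K-\eps,K+\eps])\ \ge\
\begin{cases}
C^{-1}, & -\frac12\le q<0,\\[2pt]
C^{-1}|\log\eps|^{-1/2}, & q=0,\\[2pt]
\eps^{\,q^2/(2q+1)+o(1)}, & 0<q\le1,\\[2pt]
\eps^{\,(2q-1)/(2q+1)+o(1)}, & q\ge1.
\end{cases}
\end{equation}
For $N=1$, each line has a matching upper bound. In particular, the entropic cost then removes the atom, but the distribution function of $\nu$ is not H\"older continuous of any order.

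We also determine the set of atoms of $\nu$ for all $q>-1/2$, all $N$ and all interior $c$. Within the family \eqref{eq:family}, the conclusion of~\cite{KNS} that atoms lie only at the strikes holds for all data if and only if $q\le0$. For $q>0$, a single quote above its Brownian value creates two atoms, neither of them at the strike.

Several earlier works are close to ours. Chassagneux, Cr\'epey, Loeper and Ruelland~\cite{CCLR} prove well-posedness of calibration with nonsmooth payoffs. They assume bounded characteristics and, for stability, uniform ellipticity, which excludes the degeneration studied here. The link between martingale transport and porous medium type equations appears in~\cite{HT} and, for the entropic cost, in~\cite{GHPR}. Entropic and power costs with a prescribed two-point terminal law are treated in~\cite{BB,BZ}. The martingale property in Lemma~\ref{lem:logvol} is a case of the first-order condition of Backhoff-Veraguas and Beiglb\"ock~\cite{BB}, and the time changes in Section~\ref{sec:general} are in the same spirit. We also use the Aronson--B\'enilan estimate~\cite{AB} and the Barenblatt solutions; see~\cite{Vazquez}. To our knowledge, the bounds \eqref{eq:intro} and the classification of atoms are new. The key observation is that the logarithm of the optimal volatility is a Brownian motion with drift $q$, run by a clock whose speed is bounded by the Aronson--B\'enilan estimate.

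Section~\ref{sec:prelim} fixes the setting and constructs the optimizer for $F_q$. Section~\ref{sec:main} contains the classification of atoms and the sharp bounds. Section~\ref{sec:general} treats general costs.

\section{Problem statement and preliminaries}\label{sec:prelim}

Let $\mu\in\mathcal P_2(\R)$. A \emph{model} is a continuous square-integrable martingale $(M_t)_{t\in[0,1]}$ with $M_0\sim\mu$ and $d\langle M\rangle_t=a_t\,dt$. It may be defined on any filtered space satisfying the usual conditions, and we extend this space when needed. A \emph{cost} is a convex function $F:(0,\infty)\to[0,\infty)$ vanishing exactly at $1$, with $F(0):=F(0+)\in(0,\infty]$. Put $I(M):=\frac12\E\int_0^1F(a_t)\,dt$. A model is \emph{optimal} if it attains the infimum in \eqref{eq:problem}.

As in~\cite{KNS}, $\mathcal C\subset\R^N$ is the set of call price vectors of square-integrable martingale couplings with first marginal $\mu$, and
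\[
\Lambda_\lambda(y):=\sum_{i=1}^N\lambda_i(y-K_i)_+,\qquad f_\lambda(y):=\tfrac12y^2+\Lambda_\lambda(y).
\]
The interior of $\mathcal C$ is described in \cite[Proposition~2.2]{KNS}. For $N=1$ it is the half-line $c>\int(x-K_1)_+\,\mu(dx)$, which contains $c^0$. The letter $C$ denotes positive constants that may depend on the data and change from line to line.

\begin{lemma}\label{lem:multiplier}
Let $F$ be a cost and $c\in\intC$.
\begin{enumerate}[label=(\roman*)]
\item $V_F(c)<\infty$, and there is $\lambda\in\R^N$, called a multiplier, such that
\begin{equation}\label{eq:multiplier}
V_F(c)+\lambda\cdot c=\inf\{I(M)+\E\Lambda_\lambda(M_1):\ M\text{ is a model}\}.
\end{equation}
\item A model with $a\ge1$ a.e.\ satisfies $\E(M_1-K_i)_+\ge c_i^0$ for all $i$.
\item If $N=1$, $c\ne c^0$ and an optimal model exists, then $\lambda(c^0-c)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choosing between two models by a coin toss at time $0$ shows that $V_F$ is convex. By the quantile transform and martingale representation, every square-integrable martingale coupling is the law of some pair $(M_0,M_0+\int_0^1H\,dW)$. Truncating $|H|$ to $[1/n,n]$ gives models of finite cost whose terminal values converge in $L^2$. Hence the convex set $\{V_F<\infty\}$ is dense in $\mathcal C$, and so contains $\intC$. By \cite[Theorem~23.4]{Rock}, $V_F$ has a subgradient $-\lambda$ at $c$, which gives \eqref{eq:multiplier}.

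(ii) Apply It\^o's formula to $(t,x)\mapsto\E(x+W_{1-t}-K_i)_+$, which is convex in $x$.

(iii) Testing \eqref{eq:multiplier} with Brownian motion gives $\lambda(c^0-c)\ge V_F(c)$. The right side is positive, since a model of zero cost has price $c^0$.
\end{proof}

The next lemma says that atoms can only come from paths on which the volatility degenerates.

\begin{lemma}\label{lem:noatom}
Let $M$ be a model. Let $\Omega_*$ be the event that, for some $k\ge1$, we have $1/k\le a_t\le k$ for a.e.\ $t\in[\frac12,1]$. Then $\PP(\Omega_*\cap\{M_1=y\})=0$ for every $y\in\R$.
\end{lemma}

\begin{proof}
Let $T_k$ be the infimum of those $t\ge\frac12$ for which $\{s\in[\frac12,t]:a_s\notin[1/k,k]\}$ has positive measure, with $T_k=1$ if there are none. For $\delta>0$ and $\gamma=1/(2k^2)$, put
\[
g(t,x)=(1+\delta-t)^{-\gamma}\exp\Bigl(-\frac{(x-y)^2}{2k(1+\delta-t)}\Bigr).
\]
Then $g_t+\frac a2g_{xx}\le0$ for all $a\in[1/k,k]$, and $g(\frac12,\cdot)\le2$. Optional stopping gives $\PP(T_k=1,\,M_1=y)\le2\delta^\gamma$. Let $\delta\downarrow0$ and then $k\to\infty$.
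\end{proof}

From now until the end of Section~\ref{sec:main}, we take $F=F_q$ with $q>-1/2$, and we fix $c\in\intC$ and a multiplier $\lambda$.

Let $\psi_0:=f_\lambda^{**}$ be the convex envelope of $f_\lambda$. As computed in the proof of \cite[Corollary~3.7]{KNS}, $f_\lambda^*$ consists of finitely many pieces with second derivative $0$ or $1$, and the two unbounded pieces are quadratic. Conjugating again, we get
\[
\psi_0''=\mathbf 1_{\R\setminus O}\,dy+\sum_{K\in\cK}\ell_K\delta_K,\qquad \ell_K>0.
\]
Here $O$ is the union of the maximal open intervals on which $\psi_0$ is affine. These intervals are bounded and finite in number, and we call them \emph{gaps}. The points of $\cK$ are called \emph{kinks}. We have $\psi_0=f_\lambda$ outside $O$, so every kink is a strike $K_i$ with $\lambda_i>0$. Each component of $\R\setminus O$ is a nondegenerate interval or a single kink, and $\psi_0(y)-y^2/2$ is Lipschitz.

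Set
\[
\kappa:=\frac1{2q+1},\qquad G(a):=F_q(a)-a,\qquad \Phi(a):=G(a)-aG'(a)=\frac{1+q}{q}\,(a^{-q}-1),
\]
with $\Phi(a)=-\log a$ for $q=0$. Then $G'(a)=-a^{-1-q}$, and $\Phi$ is strictly decreasing. Since $F_q$ is nondecreasing in $q$,
\begin{equation}\label{eq:Fq-lower}
F_q(a)\ge(\sqrt a-1)^2,\qquad G(a)\ge-2\sqrt a .
\end{equation}
In terms of the time to maturity $\tau=1-t$, the Bellman equation reads
\begin{equation}\label{eq:HJB}
\psi_\tau=\tfrac12\Phi(v),\qquad v:=(\psi_{xx})^{-1/(1+q)} .
\end{equation}
Differentiating twice in $x$ gives two equivalent equations for $u=\psi_{xx}$ and for $v$:
\begin{equation}\label{eq:pressure}
u_\tau=\tfrac12\bigl(u^{-1/(1+q)}u_x\bigr)_x,\qquad v_\tau=\tfrac12vv_{xx}-\tfrac{1+q}2\,v_x^2 .
\end{equation}

\begin{lemma}\label{lem:estimates}
Equation \eqref{eq:HJB} has a smooth solution on $(0,1]\times\R$ such that $\psi-\psi_0$ and $\psi_x-x$ are bounded and $\psi(\tau,\cdot)\to\psi_0$ uniformly as $\tau\downarrow0$. Moreover, $\sigma:=\sqrt v$ satisfies, for some $C_0\ge1$:
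\begin{enumerate}[label=(\roman*)]
\item $|\sigma_x|\le\sqrt{\kappa/\tau}$;
\item $\sigma\ge C_0^{-1}\tau^{\kappa/2}$ everywhere, and $\sigma(\tau,K)\le C_0\tau^{\kappa/2}$ for $K\in\cK$;
\item $\sigma(\tau,x)\le C_0$ for $x\notin O$;
\item $\sigma^{-2}\le1+C_0\tau\dist(x,\cK)^{-2}$ and $\sigma^{-2}\le C_0\tau\dist(x,\R\setminus O)^{-2}$, where $\dist(x,\varnothing)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Let $\psi_0^n=\psi_0*\mathcal N(0,1/n)$, so that $0\le\psi_0^n-\psi_0\le\eps_n\to0$. The function $(\psi_0^n)''$ has bounded derivatives of all orders and lies between two positive constants. By classical quasilinear theory \cite[Chapter~V]{LSU}, the first equation in \eqref{eq:pressure} with this initial value has a solution $u^n$ with the same properties on $[0,1]\times\R$. Put
\[
v^n=(u^n)^{-1/(1+q)},\qquad \sigma^n=\sqrt{v^n},\qquad \psi^n=\psi_0^n+\frac12\int_0^\tau\Phi(v^n)\,ds .
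\]
Then $\psi^n_{xx}=u^n$, and $\psi^n$ solves \eqref{eq:HJB}. The functions $\psi^n-\psi^m$ and $\psi^n_x-x$ are bounded solutions of linear parabolic equations without lower-order terms. By the maximum principle, $\psi^n$ converges uniformly to some $\psi$, and $|\psi_x^n-x|\le C$ with $C$ independent of $n$.

\emph{Step 2: the Aronson--B\'enilan estimate.} The bounded function $z=v^n_{xx}$ solves
\[
z_\tau=\tfrac12v^nz_{xx}-qv^n_xz_x-\frac{z^2}{2\kappa}.
\]
Hence $z\le2\kappa/\tau$. Thus $v^n+v^n_xy+\kappa y^2/\tau>0$ for every $y\in\R$, which gives (i) for $\sigma^n$. By \eqref{eq:pressure}, also $v^n_\tau\le\kappa v^n/\tau$, so $v^n(r\tau,x)\ge r^\kappa v^n(\tau,x)$ for $0<r\le1$. Consequently,
\begin{equation}\label{eq:average}
\psi^n(\tau,x)-\psi_0^n(x)\le\frac\tau2\,\overline\Phi\bigl(v^n(\tau,x)\bigr),\qquad \overline\Phi(a):=\int_0^1\Phi(r^\kappa a)\,dr .
\end{equation}
Explicitly, $\overline\Phi(a)=((2q+1)a^{-q}-1-q)/q$, or $1-\log a$ if $q=0$. This function is strictly decreasing.

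\emph{Step 3: upper bounds.} For $h>0$, the Barenblatt profile
\[
v_B(\tau,y)=\kappa y^2/\tau+b\,(\tau/h^2)^\kappa
\]
solves the second equation in \eqref{eq:pressure}. By scaling, we can choose $b=b(q)>0$ so that $\int v_B^{-1-q}\,dy=2h$ for all $\tau$ and $h$. Then $v_B^{-1-q}\to2h\delta_0$ as $\tau\downarrow0$. Therefore $\psi_B:=h|y|+\frac12\int_0^\tau\Phi(v_B)\,ds$ has second derivative $v_B^{-1-q}$ and solves \eqref{eq:HJB}. It is continuous up to $\tau=0$ and is at most $h|y|+C$.

Suppose that, for some $x,p,d$,
\begin{equation}\label{eq:cone}
\psi_0(x+y)\ge\psi_0(x)+py+h|y|-d\qquad\text{for all }y .
\end{equation}
Since $\psi^n$ grows quadratically, the maximum principle on large rectangles gives $\psi^n(\tau,x+y)\ge\psi_0(x)+py-d+\psi_B(\tau,y)$. Taking $y=0$ and using \eqref{eq:average}, we obtain
\begin{equation}\label{eq:upper-v}
\overline\Phi\bigl(v^n(\tau,x)\bigr)\ge\overline\Phi\bigl(b(\tau/h^2)^\kappa\bigr)-2(d+\eps_n)/\tau .
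\end{equation}
At a kink, \eqref{eq:cone} holds with $h=\ell_K/2$ and $d=0$. As $n\to\infty$, this gives the upper bound in (ii).

If $[x-h,x+h]\cap O=\varnothing$, then \eqref{eq:cone} holds with $d=h^2/2$. For a given $\tau$, take $h=\theta\sqrt\tau$. The right side of \eqref{eq:upper-v} tends to $\overline\Phi(b\theta^{-2\kappa})-\theta^2$, which exceeds $\overline\Phi(+\infty)$ when $\theta$ is small. Indeed, $\overline\Phi(+\infty)=-\infty$ if $q\le0$, and $2\kappa q<2$ if $q>0$. Fix such a $\theta$, with $2\theta$ smaller than the length of every nondegenerate component of $\R\setminus O$. Each point of these components lies within $\theta\sqrt\tau$ of a point $x$ as above. Together with (i) and the bound at the kinks, this gives (iii) in the limit.

\emph{Step 4: lower bounds.} Write $\varsigma=\sigma^n(\tau,x)$. By (i), $\sigma^n\le2\varsigma$ within distance $\varsigma\sqrt{\tau/\kappa}$ of $x$. Hence
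\[
\min\bigl(1,\varsigma\sqrt{\tau/\kappa}\bigr)(2\varsigma)^{-2-2q}\le\int_x^{x+1}\psi^n_{xx}\,dy\le C,
\]
which gives the lower bound in (ii).

For (iv), let $r>0$ and $A_n=\max_{|y|\le r}1/v^n(0,x+y)$. The function
\[
\frac{(r^2-y^2)^2}{A_nr^4+8(1+q)r^2\tau},\qquad |y|\le r,
\]
is a subsolution of the second equation in \eqref{eq:pressure}: the required inequality reduces to $2r^2+(2+8q)y^2\le8(1+q)r^2$. It lies below $v^n(\tau,x+y)$ on the parabolic boundary. Thus $1/v^n(\tau,x)\le A_n+8(1+q)\tau/r^2$. If $r<\dist(x,\cK)$, then $\limsup A_n\le1$. If $r<\dist(x,\R\setminus O)$, then $A_n\to0$.

Finally, $O$ is bounded. So for each $\tau_0>0$, Steps 2--4 bound $v^n$ above and away from zero on $[\tau_0,1]\times\R$, uniformly for large $n$. By interior parabolic estimates~\cite{LSU}, all derivatives of $\psi^n$ converge locally uniformly for $\tau>0$. All the assertions pass to the limit.
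\end{proof}

\begin{proposition}\label{prop:optimal}
Problem \eqref{eq:problem} with $F=F_q$ has an optimal model, unique in law. It is given by
\begin{equation}\label{eq:SDE}
dM_t=\sigma(1-t,M_t)\,dW_t,\qquad M_0\sim\mu,
\end{equation}
and its terminal law $\nu$ satisfies $\nu(O)=0$.
\end{proposition}

\begin{proof}
Let $X$ be a model of finite cost with variance rate $a$. Writing $v=v(1-t,X_t)$, put
\[
D_t:=G(a_t)-G(v)-G'(v)(a_t-v)=v^{-q}F_q(a_t/v)\ \ge\ v^{-1-q}(\sqrt{a_t}-\sqrt v)^2 .
\]
For $t\le t'<1$, It\^o's formula and \eqref{eq:HJB} give
\begin{equation}\label{eq:ito}
\E\psi(1-t',X_{t'})-\E\psi(1-t,X_t)=\frac12\,\E\int_t^{t'}\bigl(D_s-G(a_s)\bigr)\,ds .
\end{equation}
The stochastic integral has mean zero because $X$ is square-integrable and $\psi_x-x$ is bounded. The identity extends to $t'=1$, with $\psi(0,\cdot)=\psi_0$. Hence
\begin{equation}\label{eq:verify}
I(X)+\E\Lambda_\lambda(X_1)=U+\frac12\,\E\int_0^1D_t\,dt+\E(f_\lambda-\psi_0)(X_1),
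\end{equation}
where $U:=\int(\psi(1,x)-x^2/2)\,\mu(dx)$.

On each $[0,t']$ with $t'<1$, the coefficient in \eqref{eq:SDE} is Lipschitz, bounded and bounded away from zero. So there is a unique solution $M$ on $[0,1)$, and \eqref{eq:ito} holds for it with $D=0$. The bounds $\psi\ge x^2/3-C$ and $G(a)\ge-a/2-2$ then give $\sup_{t<1}\E M_t^2<\infty$. Thus $M$ extends to a model, which has finite cost by \eqref{eq:ito}. On $\{M_1\in O\}$, Lemma~\ref{lem:estimates}(iv) would give $\langle M\rangle_1=\infty$, so $M_1\notin O$ a.s. By \eqref{eq:verify}, the infimum in \eqref{eq:multiplier} equals $U$ and is attained by $M$. Any other minimizer has $D=0$, and hence has the law of $M$.

It remains to show that $M$ has the prices $c$. Let $X^k$ be a minimizing sequence for \eqref{eq:problem}. By \eqref{eq:verify}, $\E\int_0^1D^k_t\,dt\to0$. By \eqref{eq:Fq-lower}, $X_1^k$ is bounded in $L^2$. Solve \eqref{eq:SDE} from $X_0^k$ with the Brownian motion driving $X^k$. The lower bound on $D^k$ and Gronwall's lemma show that the law of $X_t^k$ converges to that of $M_t$ in the quadratic Wasserstein distance, for each $t<1$. Choose $t_k\uparrow1$ so slowly that the law of $X^k_{t_k}$ converges to $\nu$ in this distance. By \eqref{eq:ito} and \eqref{eq:Fq-lower},
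\[
\E\psi_0(X_1^k)-\E\psi(1-t_k,X^k_{t_k})\le o(1)+\E\int_{t_k}^1\sqrt{a^k_t}\,dt\longrightarrow0 .
\]
Along a subsequence, $(X^k_{t_k},X^k_1)$ converges in law to a martingale pair $(\xi,\xi')$. Here $\xi\sim\nu$, the call prices of $\xi'$ are $c$, and $\E\psi_0(\xi')\le\E\psi_0(\xi)$. Thus the conditional Jensen inequality is an equality. Since $\psi_0$ is a.s.\ not affine on any neighbourhood of $\xi$, we get $\xi'=\xi$.
\end{proof}

\section{Concentration theorem}\label{sec:main}

Let $M$ and $\nu$ be as in Proposition~\ref{prop:optimal}. The set $\partial O$ consists of the endpoints of the gaps. For $q>0$, put
\[
p:=\min(q,1),\qquad \beta:=\kappa\,p\,(2q-p)=
\begin{cases}q^2/(2q+1),&q\le1,\\ (2q-1)/(2q+1),&q\ge1.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $F=F_q$ with $q>-1/2$, and let $c\in\intC$.
\begin{enumerate}[label={\rm(\arabic*)}]
\item The set of atoms of $\nu$ is $\cK$ if $q<0$, is $\cK\cap\partial O$ if $q=0$, and is $\partial O$ if $q>0$.
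\item Let $K\in\cK\setminus\partial O$. If $q>0$, then
\[
\nu([K-\eps,K+\eps])=\eps^{\beta+o(1)}\qquad\text{as }\eps\downarrow0.
\]
If $q=0$, then for all small $\eps$
\[
C^{-1}|\log\eps|^{-1/2}\le\nu([K-\eps,K+\eps])\le C\,|\log\eps|^{-1/2}.
\]
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. Write $\sigma_t=\sigma(1-t,M_t)$ and $Y_t=\log\sigma_t$. Since \eqref{eq:SDE} is uniformly nondegenerate on compact subsets of $[0,1)$, the law of $M_t$ has full support for $0<t<1$.

\begin{lemma}\label{lem:logvol}
There is a Brownian motion $B$ such that, for $t<1$,
\[
Y_t=Y_0+B_{A_t}+qA_t,\qquad A_0=0,\qquad dA_t=\sigma_x(1-t,M_t)^2\,dt\le\frac{\kappa\,dt}{1-t}.
\]
In particular, $\sigma_t^{-2q}$ is a positive local martingale.
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{eq:pressure} give $dY_t=\sigma_x\,dW_t+q\sigma_x^2\,dt$. Now use the Dambis--Dubins--Schwarz theorem and Lemma~\ref{lem:estimates}(i).
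\end{proof}

In the next two lemmas, $q\ge0$ and $K\in\cK\setminus\partial O$. After a translation, $K=0$. Fix $r>0$ with $[-r,r]\cap O=\varnothing$, so that $\sigma\le C_0$ on $[-r,r]$. In these two lemmas all processes are indexed by the logarithmic time $s=-\log(1-t)$. Then $dA_s\le\kappa\,ds$, and $\eta_s:=e^{s/2}M_s$ satisfies
\[
d\eta_s=\tfrac12\eta_s\,ds+\sigma_s\,d\widetilde W_s
\]
for a Brownian motion $\widetilde W$. Put $m(S):=\nu([-e^{-S/2},e^{-S/2}])$.

\begin{lemma}\label{lem:lower}
As $S\to\infty$, we have $m(S)\ge e^{-\beta S/2+o(S)}$ if $q>0$, and $m(S)\ge C^{-1}S^{-1/2}$ if $q=0$.
\end{lemma}

\begin{proof}
Fix $w\ge1$. By Lemma~\ref{lem:estimates}(ii), the event $\Omega_0=\{|\eta_{s_0}|\le1,\ Y_{s_0}\le-1-w\}$ has positive probability for all large $s_0$. On $\Omega_0$, let $T$ be the first time $s\ge s_0$ at which $Y_s=-1$. Up to time $T$, Lemma~\ref{lem:estimates}(iv) gives $\dist(M_s,\cK)^2\le C_0e^{-s}$. If $s_0$ is large, then by continuity the nearest kink remains $0$, so $|\eta_s|\le\sqrt{C_0}$. Since $\sigma\le C_0$ on $[-r,r]$, Doob's inequality gives, for large $S$,
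\begin{equation}\label{eq:survive}
\nu([-Ce^{-S/2},Ce^{-S/2}])\ge\tfrac12\,\PP(\Omega_0\cap\{T\ge S\}).
\end{equation}

Write $Y_s=Y_{s_0}+Z(A_s-A_{s_0})$, where $Z$ is a Brownian motion with drift $q$ independent of the past up to $s_0$. Let $u_1,u_2,L\ge0$ satisfy $2L+u_2=\kappa S$, and suppose that
\begin{equation}\label{eq:event}
Z<w\ \text{ on }[0,u_1+u_2],\qquad Z(u_1)<w-L .
\end{equation}
We claim that then $T\ge S-C$ on $\Omega_0$. Indeed, if $T<\infty$, then $A_T-A_{s_0}>u_1+u_2$. Let $s_1$ be the first time $s\ge s_0$ with $A_s-A_{s_0}=u_1$. Then $Y_{s_1}\le-L$, so $\kappa s_1\ge2L-2\log C_0$ by Lemma~\ref{lem:estimates}(ii). Also $\kappa(T-s_1)\ge u_2$. Adding these two inequalities proves the claim. By \eqref{eq:survive}, it remains to bound the probability of \eqref{eq:event} from below.

If $q=0$, take $w=1$, $u_1=L=0$ and $u_2=S$. By the reflection principle, the probability is at least $C^{-1}S^{-1/2}$.

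If $q>0$, take
\[
u_2=\frac{\kappa S}{1+2q-2p},\qquad L=(q-p)u_2,\qquad u_1=L/q .
\]
Let $\varphi(0)=0$, and let $\varphi$ have slope $-q$ on $[0,u_1]$ and slope $q-p$ on $[u_1,u_1+u_2]$. Then $\varphi\le0$ and $\varphi(u_1)=-L$. So \eqref{eq:event} holds whenever $|Z-\varphi|<w$ on $[0,u_1+u_2]$. By the Cameron--Martin formula and the symmetry of the tube, this event has probability at least
\[
\exp\Bigl(-\tfrac12(4q^2u_1+p^2u_2)\Bigr)\,\PP\Bigl(\sup_{[0,u_1+u_2]}|B|<w\Bigr)
\ge\exp\Bigl(-\tfrac12(2q-p)^2u_2-\frac{\pi^2(u_1+u_2)}{8w^2}\Bigr).
\]
Both for $p=q$ and for $p=1$, we have $(2q-p)^2u_2=\beta S$. Since $u_1+u_2\le2S$ and $w$ is arbitrary, the lemma follows.
\end{proof}

This construction explains the change of formula at $q=1$. For $q\le1$, the paths used merely keep the volatility below a fixed level. For $q>1$, it is less costly first to drive the volatility down to a power of the time to maturity, and only then to let it recover.

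\begin{lemma}\label{lem:upper}
As $S\to\infty$, we have $m(S)\le e^{-\beta S/2+o(S)}$ if $q>0$, and $m(S)\le CS^{-1/2}$ if $q=0$.
\end{lemma}

\begin{proof}
Put $\rho_s=(\eta_s^2+e^{-\kappa s})^{1/2}$ and $\zeta_s=e^{-\kappa s/2}/\rho_s\in(0,1]$. We first show that
\begin{equation}\label{eq:m-rho}
m(s)\le C\,\E\min(1,\rho_s^{-2})+Ce^{-s}.
\end{equation}
Let $d=\min(|M_s|,r)$, and suppose that $d\ge4e^{-s/2}$. In order to end in $[0,e^{-s/2}]$, the process $|M|$ must hit $d/2$ and afterwards leave $(d/4,3d/4)$. In this band $\sigma\le C_0$, so the conditional probability of doing so is at most $16C_0^2e^{-s}/d^2$. Since $\rho_s^2\le\eta_s^2+1$, \eqref{eq:m-rho} follows.

By Lemma~\ref{lem:estimates}(i) and (ii), $\sigma_s\le(\sqrt\kappa+C_0\zeta_s)\rho_s$. It\^o's formula gives $d\rho_s=\rho_s(b_s\,ds+\theta_s\,d\widetilde W_s)$ with
\[
b=\frac12-\frac{1+\kappa}2\,\zeta^2+\frac{\zeta^2\sigma^2}{2\rho^2},\qquad \theta=\frac{\eta\sigma}{\rho^2}.
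\]
Thus $b$ and $\theta$ are bounded, $\rho_0\ge1$, and, as $\kappa\le1$,
\begin{equation}\label{eq:coeff}
b\ge\tfrac12-\zeta,\qquad \theta^2\le\sigma^2/\rho^2\le\kappa+C\zeta .
\end{equation}

\emph{The case $q>0$.} Let $g(s)=\E\rho_s^{-p}$. Since $-p+\kappa p(p+1)=-\beta$, \eqref{eq:coeff} gives
\[
g'(s)\le\E\bigl[\rho_s^{-p}(-\beta/2+C\zeta_s)\bigr].
\]
For each $\delta>0$ we have $C\zeta\le\delta+C_\delta\zeta^{2q-p}$. Moreover, since $p\le1$ and $\sigma\le C\rho$,
\[
\rho_s^{-p}\zeta_s^{2q-p}=e^{-\kappa(2q-p)s/2}\rho_s^{-2q}\le Ce^{-\beta s/2}\sigma_s^{-2q}.
\]
By Lemma~\ref{lem:logvol}, $\E\sigma_s^{-2q}\le C_0^{2q}$. Hence $g'\le-(\beta/2-\delta)g+C_\delta e^{-\beta s/2}$, and so $g(s)\le C_\delta' e^{-(\beta/2-\delta)s}$. Since $\min(1,\rho^{-2})\le\rho^{-p}$, the assertion follows from \eqref{eq:m-rho}.

\emph{The case $q=0$.} Now $\kappa=1$, and $Y$ is a local martingale with $\langle Y\rangle_s\le s$ and $Y_0\ge-\log C_0$. Hence $\E\sigma_s^{-1/2}\le Ce^{s/8}$. Since $\zeta_s\le\zeta_s^{1/2}\le Ce^{-s/4}\sigma_s^{-1/2}$, we get
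\begin{equation}\label{eq:zeta}
\E\int_0^\infty\zeta_s\,ds<\infty .
\end{equation}
Let $R=2C_0$ and $0<\delta\le1$, and define
\[
\omega(\rho)=\min(1,R^2/\rho^2),\qquad J(\rho)=\int_\rho^\infty\frac{\omega(z)}z\,dz,\qquad \chi_s=e^{-\delta J(\rho_s)}\in(0,1].
\]
The function $J$ is $C^1$ and piecewise $C^2$, so It\^o's formula applies. The drift of $\chi$ is
\[
\delta\chi\omega\Bigl[b-\tfrac12(k-\delta\omega)\theta^2\Bigr],\qquad k=1\text{ if }\rho\le R,\quad k=3\text{ if }\rho>R .
\]
If $\rho\le R$, the bracket is at least $\delta/2-C\zeta$ by \eqref{eq:coeff}. If $\rho>R$ and $|M|\le r$, then $\theta^2\le1/4$, and the bracket is at least $1/8-\zeta$. If $|M|>r$, the bracket is bounded and $\omega\le Ce^{-s}$. In all cases the drift is at least $\delta^2\chi\omega/8-C\delta(\zeta_s+e^{-s})$, with $C$ independent of $\delta$.

Since $1-\chi+\chi\omega/8\ge\omega/8$, the nonnegative process $e^{-\delta^2s}(1-\chi_s)$ has drift at most
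\[
-\tfrac18\delta^2e^{-\delta^2s}\omega(\rho_s)+C\delta(\zeta_s+e^{-s}).
\]
Its initial value is at most $\delta J(1)$. Taking expectations and using \eqref{eq:zeta}, we obtain
\[
\E\int_0^\infty e^{-\delta^2s}\omega(\rho_s)\,ds\le C/\delta .
\]
Take $\delta=S^{-1/2}$. As $m$ is nonincreasing, \eqref{eq:m-rho} gives $S\,m(S)\le\int_0^Sm(s)\,ds\le C\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (2) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper} with $S=2|\log\eps|$. For part (1) we return to the original time $t$. Below, (ii)--(iv) refer to Lemma~\ref{lem:estimates}.

On $\{A_1<\infty\}$ the path of $Y$ is bounded, so this event carries no atom of $M_1$ by Lemma~\ref{lem:noatom}. Consider $\{A_1=\infty\}$. If $q\le0$, Lemma~\ref{lem:logvol} gives $\liminf_{t\uparrow1}\sigma_t=0$, and (iv) forces $M_1\in\cK$. If $q\ge0$, it gives $\limsup_{t\uparrow1}\sigma_t=\infty$, and (iii) forces $M_1\in\overline O$, hence $M_1\in\partial O$ a.s. Thus all atoms lie in the stated sets. We now show that each point of these sets is an atom.

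Let $q<0$ and $K\in\cK$, and take $t_0$ close to $1$. By (ii), with positive probability $|M_{t_0}-K|\le\sqrt{1-t_0}$ and $\sigma_{t_0}\le1/4$. Given this, the maximal inequality for $\sigma_t^{-2q}$ shows that $\sigma_t<1/2$ for all $t\ge t_0$ with probability at least $1-2^{2q}>0$. On that event, (iv) gives $\dist(M_t,\cK)^2\le C_0(1-t)$ for all $t\ge t_0$. By continuity, $M_1=K$.

Let $q\ge0$, and let $y$ be an endpoint of a gap, with $y\in\cK$ if $q=0$. Condition on $M_{t_0}$ lying in the middle third of this gap, and let $T$ be the next exit time from the gap. Then $T\le1$ because $M_1\notin O$, and $M_T=y$ with probability at least $1/3$. It suffices to show that the conditional probability of $\{T<1,\ M_T=y\}$ tends to $0$ as $t_0\uparrow1$.

If $q>0$, then $\sigma_{t_0}^{-2}\le C(1-t_0)$ by (iv), whereas $\sigma_T\le C_0$ on $\{T<1\}$ by (iii). The maximal inequality bounds the probability by $C(1-t_0)^q$.

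If $q=0$, write $\tau=1-t$. As long as $|M_t-y|\ge\tau^{3/4}$, Lemma~\ref{lem:estimates}(i) and (ii) give
\[
\sigma_t^2\le(1+C_0\tau^{1/4})^2\,\frac{(M_t-y)^2}{\tau}\le\frac54\,\frac{(M_t-y)^2}\tau ,
\]
provided that $t_0$ is close to $1$. By It\^o's formula, $(\tau^{3/4}/|M_t-y|)^{1/5}$ is then a supermartingale until it reaches $1$. It must reach $1$ if $M$ hits $y$ before time $1$. The probability of this is at most $C(1-t_0)^{3/20}$.
\end{proof}

\begin{corollary}\label{cor:bound}
Let $q>-1/2$, $c\in\intC$, and $c_j<c_j^0$ for some $j$. Then \eqref{eq:intro} holds at some strike. If $q=0$, then $\nu$ has infinite relative entropy with respect to the Brownian marginal $\mu*\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
If $\cK$ were empty, Lemma~\ref{lem:estimates}(iv) would give $\sigma\ge1$, contradicting Lemma~\ref{lem:multiplier}(ii). By Theorem~\ref{thm:main}, each kink is an atom or satisfies part (2). This proves \eqref{eq:intro}. The measure $\mu*\mathcal N(0,1)$ gives mass at most $\eps$ to $[K-\eps,K+\eps]$. Hence the relative entropy is at least $\nu([K-\eps,K+\eps])\,|\log\eps|-\log2$, which is unbounded when $q=0$.
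\end{proof}

The next example shows that the bounds are attained, and that atoms can leave the strikes.

\begin{example}\label{ex:one}
Let $N=1$ and $c\in\intC$, with any $\mu\in\mathcal P_2(\R)$.

If $c<c^0$, then $\lambda>0$ by Lemma~\ref{lem:multiplier}(iii). Hence $f_\lambda$ is strictly convex, $O=\varnothing$ and $\cK=\{K_1\}$. For $q<0$, the strike is the only atom. For $q\ge0$, the law $\nu$ is atomless, and Theorem~\ref{thm:main}(2) shows that \eqref{eq:intro} is sharp.

If $c>c^0$, then $\lambda<0$. The common tangent to the two branches of $f_\lambda$ gives
\[
O=\bigl(K_1-\tfrac12|\lambda|,\ K_1+\tfrac12|\lambda|\bigr),\qquad \cK=\varnothing,
\]
as in \cite[Example~4.4]{KNS}. For $q\le0$, the law $\nu$ is atomless. For $q>0$, it has exactly two atoms, at $K_1\pm\lambda/2$. Thus $F_0$ is the only cost $F_q$ with $q>-1/2$ that gives an atomless law for every interior price of a single call.
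\end{example}

\section{Extension to general costs}\label{sec:general}

The exponents above depend on the form of $F_q$, but the failure of boundedness does not. The following theorem applies to any optimal model for any cost. It includes the case $q=-1/2$ of \eqref{eq:intro}. We make no claim about the existence of optimizers for general $F$; see~\cite{GLW,TT} for coercive costs.

\begin{theorem}\label{thm:general}
Let $F$ be a cost, let $c\in\intC$ with $c_j<c_j^0$ for some $j$, and let $M$ be an optimal model with terminal law $\nu$. Then:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\limsup_{\eps\downarrow0}\nu([K_i-\eps,K_i+\eps])/\eps=\infty$ for some $i$;
\item if $F(0)<\infty$, then $\nu(\{K_i\})>0$ for some $i$;
\item if $F(0)=\infty$ and $N=1$, then $\nu$ has no atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:multiplier}, $M$ minimizes $I(M)+\E\Lambda_\lambda(M_1)$ over all models. We compare it with its time changes. Let $w\ge\frac12$ be progressively measurable with $\phi(t):=\int_0^tw_s\,ds$ finite. Then $M\circ\phi^{-1}$ is a martingale on $[0,\phi(1)]$ in the time-changed filtration, and its cost is $\frac12\E\int_0^1w_tF(a_t/w_t)\,dt$. We shall use that $F$ decreases on $[0,1]$.

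\emph{Parts (1) and (2).} Fix $0<h\le\delta\le\frac12$ and $r>0$, and let $b\in[0,1]$ satisfy $F(b)<\infty$. Take $w=1-h\mathbf 1_{\{a\le1-\delta\}}$. Where $a\le1-\delta$, we have $wF(a/w)\le(1-h)F(a)$. The time-changed martingale reaches $M_1$ with at most $h$ units of time left. Continue it by an independent Brownian motion, with variance rate $b$ if $M_1$ lies in the $r$-neighbourhood $U_r$ of the strikes, and with rate $1$ otherwise.

Let $p_s$ be the density of $\mathcal N(0,s)$, and put
\[
\Delta(z,u):=\E(z+W_u)_+-z_+=\frac12\int_0^up_s(z)\,ds .
\]
The continuation raises the $i$th call price by an amount between $0$ and $\int\Delta(y-K_i,hb)\,\nu(dy)+\Delta(r,h)$. Here $\Delta(r,h)=o(h)$ as $h\downarrow0$. The optimality of $M$ therefore gives
\begin{equation}\label{eq:variation}
\E\int_0^1F(a_t)\mathbf 1_{\{a_t\le1-\delta\}}\,dt
\le F(b)\,\nu(U_r)+\frac2h\sum_{i=1}^N|\lambda_i|\int\Delta(y-K_i,hb)\,\nu(dy)+o(1).
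\end{equation}
By Lemma~\ref{lem:multiplier}(ii), we can fix $\delta$ so that the left side is positive.

If $F(0)<\infty$, take $b=0$, and let $h\downarrow0$ and then $r\downarrow0$. This gives $\nu(\{K_1,\dots,K_N\})>0$, which is (2).

If (1) fails, there is $C_1$ such that $\nu([K_i-\eps,K_i+\eps])\le2C_1\eps$ for all $i$ and all $\eps>0$. Since $p_s$ is a mixture of centred uniform densities, $\int p_s(y-K_i)\,\nu(dy)\le C_1$. The second term on the right of \eqref{eq:variation} is then at most $C_1b\sum_i|\lambda_i|$. Letting $h$, $r$ and $b$ tend to $0$, in this order, gives a contradiction.

\emph{Part (3).} Here $\lambda>0$, so $\Lambda_\lambda$ is convex. If $\phi(1)\ge1$, we may stop the time-changed martingale at time $1$. This increases neither its cost nor the expectation of $\Lambda_\lambda$. Hence
\begin{equation}\label{eq:slow}
\E\int_0^1\bigl(w_tF(a_t/w_t)-F(a_t)\bigr)\,dt\ge0\qquad\text{whenever }\phi(1)\ge1\text{ a.s.}
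\end{equation}
The choice $w=\max(a,1)$ shows that $a\le1$ a.e. Also $a>0$ a.e., since $I(M)<\infty$.

For $\delta,\eps,h\in(0,\frac12]$, let $\Theta_\delta$ be the measure of $\{t\le\frac12:a_t\ge\delta\}$, and let $\Theta'_\eps$ be the measure of $\{t>\frac12:a_t\le\eps\}$. Put $w=1+h$ on the first set. Put $w=\frac12$ on the second set until the time spent in it reaches $2h\Theta_\delta$, and put $w=1$ otherwise. Then $\phi(1)\ge1$. The integrand in \eqref{eq:slow} is at most $C_\delta h$ where $w=1+h$, and at most $-F(\eps)/2$ where $w=\frac12$. Thus
\[
F(\eps)\,\E\min(2h\Theta_\delta,\Theta'_\eps)\le C_\delta h .
\]
Dividing by $h$ and letting $h\downarrow0$, we get $2F(\eps)\,\E[\Theta_\delta\mathbf 1_{\{\Theta'_\eps>0\}}]\le C_\delta$. Now $F(\eps)\to\infty$ as $\eps\downarrow0$, and $\Theta_\delta\uparrow\frac12$ as $\delta\downarrow0$. So, almost surely, $\Theta'_\eps=0$ for some $\eps>0$. The event $\Omega_*$ of Lemma~\ref{lem:noatom} therefore has probability one, and $\nu$ has no atoms.
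\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} D.~G. Aronson and Ph.~B\'enilan. R\'egularit\'e des solutions de l'\'equation des milieux poreux dans $\R^N$. \emph{C. R. Acad. Sci. Paris} 288 (1979), 103--105.

\bibitem{AFHS} M.~Avellaneda, C.~Friedman, R.~Holmes and D.~Samperi. Calibrating volatility surfaces via relative-entropy minimization. \emph{Appl. Math. Finance} 4 (1997), 37--64.

\bibitem{BB} J.~Backhoff-Veraguas and M.~Beiglb\"ock. The most exciting game. \emph{Electron. Commun. Probab.} 29 (2024).

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020), 2258--2289.

\bibitem{BZ} J.~Backhoff-Veraguas and X.~Zhang. Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.

\bibitem{CCLR} J.-F. Chassagneux, S.~Cr\'epey, G.~Loeper and J.~Ruelland. Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.

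\bibitem{Gantert} N.~Gantert. \emph{Einige grosse Abweichungen der Brownschen Bewegung}. Dissertation, Universit\"at Bonn, 1991.

\bibitem{GHPR} G.~Guo, S.~Howison, D.~Possama\"{\i} and C.~Reisinger. Randomness and early termination: what makes a game exciting? arXiv:2306.07133.

\bibitem{GLW} I.~Guo, G.~Loeper and S.~Wang. Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance} 32 (2022), 46--77.

\bibitem{HT} M.~Huesmann and D.~Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli} 25 (2019), 2729--2757.

\bibitem{KNS} A.~V. Kolesnikov, A.~V. Novikova and K.~O. Sokolov. Duality for a martingale transport problem with moment constraints. arXiv:2609.03187.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

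\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{TT} X.~Tan and N.~Touzi. Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.} 41 (2013), 3201--3240.

\bibitem{Vazquez} J.~L. V\'azquez. \emph{Smoothing and Decay Estimates for Nonlinear Diffusion Equations}. Oxford University Press, 2006.

\end{thebibliography}

\end{document}
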